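\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{{\sf E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Asymptotic Exactness with Finitely Many Particles:\\
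A Classification for Stationary Signals\\ with a Compact Filtering Semigroup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deterministic linear feedback particle filter (FPF) becomes exact as time grows, although its number of particles stays fixed. This paper determines which nonlinear models admit a filter with this property. The signal is a stationary Markov process observed in white noise, and its Feynman--Kac semigroup is assumed to be compact and positivity improving. It need not be reversible. The filter is any smooth time-invariant finite-dimensional system with a tight state, and it must recover the conditional mean of the observation function. It is shown that such a filter exists if and only if the likelihood is realized by a cascade: a finite chain of stable linear filters, whose outputs enter polynomially into one linear equation of Wonham type. The coupling between the two stages cannot be removed. An ergodic elliptic diffusion with additive noise and a linear sensor is constructed whose steady-state posterior has three parameters, while every analytic realization of its likelihood has an infinite-dimensional Lie algebra.
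\end{abstract}

\section{Introduction}

Controlled interacting particle systems approximate the nonlinear filter by moving a population of particles under a feedback law. The feedback particle filter (FPF)~\cite{fpf} and the ensemble Kalman filter are the main examples; see~\cite{survey,bdm} for reviews. They are designed to be exact in the mean-field limit, and their error is usually studied as the number of particles $N$ tends to infinity.

Taghvaei and Mehta~\cite{tm} found a second route to exactness. For a linear Gaussian model, the empirical mean and covariance of the deterministic FPF solve the Kalman filter equations. Their error therefore vanishes as $t\to\infty$ with $N$ fixed. The same paper points to the nonlinear finite-$N$ problem as open. Its result raises a question that precedes any choice of gain approximation: {\em for which nonlinear models can some feedback law make finitely many particles asymptotically exact?} Two mechanisms are classical.

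\noindent{\bf (A) Kalman type:} The observations are passed through a stable linear system.

\noindent{\bf (B) Wonham type:} The observations multiply the state of a finite linear system~\cite{wonham}.

\newP{Contributions of this paper} The question is answered for stationary Markov signals with a compact, positivity improving Feynman--Kac semigroup. Exactness refers to the conditional mean of the observation function, and the filter must be smooth and time-invariant with a tight state. Theorem~\ref{thm} shows that the only possibility is a {\em cascade}, in which finitely many stages of type (A) drive one stage of type (B) through polynomial coefficients. For every other model in the class, each such filter has a strictly positive long-run error. Prop.~\ref{prop:ex} gives a nonlinear diffusion that requires a true cascade: no parallel combination of (A) and (B) realizes its likelihood.

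For linear models, the long-time theory of ensemble filters is developed in~\cite{bdm,hps}. A mean-field limit for an approximate nonlinear FPF appears in~\cite{ps}. Closest to this paper is the search for finite-dimensional filters begun by Brockett, Clark and Mitter~\cite{bc,mitter}, with the examples of Bene\v{s}~\cite{benes} and Daum~\cite{daum}. The classification results in that literature assume that the estimation algebra is finite-dimensional. See~\cite{yau} for maximal rank, \cite{nonmax} for recent work on nonmaximal rank, and~\cite{ksy} for non-existence on closed manifolds. That assumption is not made here, and Prop.~\ref{prop:ex} shows that it misses some filters.

Several ideas are borrowed. Rank obstructions to finite-dimensional filters appear in~\cite{cmm,op}, and for quantum filters in~\cite{emerson}. The passage from finite Lie rank to a formal realization is due to Fliess~\cite{fliess}. Finite Volterra series occur in~\cite{mw}, as functionals to be estimated in a linear Gaussian model, and their realizations are described in~\cite{crouch}. Lemma~\ref{lem:E} is an analogue of the Fernando--Kac construction~\cite{fernando}. The example combines a gauge transformation, as in~\cite{benes,mitter}, with a quasi-exactly solvable operator~\cite{turbiner}. It is related in spirit to filtering by duality~\cite{pr}.

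\newP{Notation} A control of length $T$ is an element $u\in L^2([0,T];\C^m)$. The control $u$ followed by $v$ is written $u*v$, and $0_t$ is the zero control of length $t$. The pairing $\ip{f}{p}=\int fp\ud\mu$ is bilinear, and $\top$ is the corresponding transpose. A vector field is identified with the derivation it defines, and $e^{ta}$ is the flow of $a$. The constant $C$ may change from line to line.

\medskip
Sec.~\ref{sec:prob} describes the model and the class of filters. Sec.~\ref{sec:main} contains the classification and Sec.~\ref{sec:ex} the example. The proofs are collected in the Appendix.

\section{Problem formulation and background}\label{sec:prob}

Let $X$ be a stationary Markov process with c\`adl\`ag paths in a Polish space, marginal law $\mu$ and semigroup $P_t$. The observation is
\begin{equation}
\ud Z_t=Y_t\ud t+\ud W_t,\qquad Y_t:=h(X_t),
\end{equation}
where $h\in L^2(\mu;\R^m)$ and $W$ is an independent standard Wiener process. The posterior law of $X_t$ given $\{Z_s:0\le s\le t\}$ is denoted $\pi_t$.

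\newP{Finite-$N$ filters} Stack all particles, together with any weights or auxiliary variables, into one vector $\xi_t$ in an open set $M\subset\R^n$. A {\em finite-$N$ filter} is a system
\begin{equation}\label{eq:alg}
\ud\xi_t=\alpha_0(\xi_t)\ud t+\alpha_1(\xi_t)\ud Z_t+\alpha_2(\xi_t)\ud B_t,\qquad \hat h_t=g(\xi_t),
\end{equation}
where $\alpha_0,\alpha_1,\alpha_2,g$ are smooth. The Wiener process $B$, the initial state $\xi_0$ and the pair $(X,W)$ are independent. The equation is assumed to have a global solution from each point of $M$. The filter is
\begin{enumerate}
\item[(i)] {\em stable} if the laws of $\xi_t$, $t\ge0$, are tight in $M$;
\item[(ii)] {\em asymptotically exact} if $\int_t^{t+1}|\hat h_s-\pi_s(h)|^2\ud s\to0$ in probability as $t\to\infty$.
\end{enumerate}

\begin{remark}
For an FPF, $\xi=(X^1,\dots,X^N)$ and $g=\frac1N\sum_i h(X^i)$. For the deterministic linear FPF of~\cite{tm}, $M$ is the set where the empirical covariance is invertible. The class~\eqref{eq:alg} is deliberately wider, so that a negative answer applies to every smooth time-invariant feedback law. A positive answer provides some filter in this class, not necessarily an FPF with a standard gain.
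\end{remark}

\subsection{The ground state}

For a control $u$ of length $T$, define
\[
Q(u)f(x)=\E_x\Big[f(X_T)\exp\int_0^T\big(u_t\cdot Y_t-\tfrac12|Y_t|^2\big)\ud t\Big],\qquad Q_t:=Q(0_t).
\]
As an operator on $L^2(\mu)$, $Q(u)$ is an entire function of $u$, and
\begin{equation}\label{eq:growth}
\|Q(u)\|\le e^{\|\operatorname{Re}u\|^2/2}.
\end{equation}
The same bound holds on bounded functions. The following assumption is in force throughout.

\newP{Assumption (I)} For each $t>0$, $Q_t$ is compact and positivity improving on $L^2(\mu)$.

\begin{remark}\label{rem:ass}
A positive operator on $L^2$ that is dominated by a compact one is compact~\cite{df}. So Assumption~(I) holds if $P_t$ has the same two properties. This covers irreducible finite chains and stable controllable linear Gaussian signals. It also holds for every stationary elliptic diffusion with smooth coefficients on a connected manifold, if the sets $\{|h|\le c\}$ are compact (Appendix~\ref{app:ex}). Non-stationary signals, such as unstable linear ones, are not covered.
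\end{remark}

By the Perron--Frobenius theorem for compact irreducible semigroups~\cite{nagel}, there are $\Lambda\le0$ and strictly positive $\varphi,\psi\in L^2(\mu)$, with $\ip1\psi=\ip\varphi\psi=1$, such that
\begin{equation}\label{eq:pf}
e^{-\Lambda t}Q_t\longrightarrow\ip{\cdot}{\psi}\,\varphi\quad\text{in operator norm.}
\end{equation}
The measure $\psi\mu$ is the {\em ground-state prior}, and $\pi^\psi_t$ is the filter started from it. In the linear Gaussian case its covariance solves the algebraic Riccati equation. Set
\[
U(u):=e^{-\Lambda T}Q(u)^\top,\qquad \ell(u):=\ip{1}{U(u)\psi}.
\]
Up to the factor $e^{-\Lambda T}$, $U(u)$ solves the Zakai equation along the path $\dot Z=u$, and $\ell(u)$ is the likelihood of that path. Note that $U(u*v)=U(v)U(u)$ and $U(0_t)\psi=\psi$.

The observations determine a density only modulo the closed invariant subspace
\[
\cN:=\{p\in L^2(\mu):\ip{1}{U(v)p}=0\text{ for all }v\}.
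\]
The operators $U(u)$ will be considered on the Hilbert space $V:=L^2(\mu)/\cN$.

\section{Analysis of asymptotic exactness}\label{sec:main}

\subsection{Cascade equations}

A {\em cascade} has state $(\eta,w)$, with $\eta=(\eta^1,\dots,\eta^D)$ and $w\in\R^k$. It is given by the Stratonovich equations
\begin{subequations}\label{eq:casc}
\begin{align}
\ud\eta^j_t&=A_j\eta^j_t\ud t+\sum_{l=1}^mK_{jl}\,\eta^{j-1}_t\circ\ud Z^l_t,\qquad \eta^j_0=0,\quad j=1,\dots,D,\label{eq:casc-a}\\
\ud w_t&=M_0(\eta_t)w_t\ud t+\sum_{l=1}^mM_l(\eta_t)w_t\circ\ud Z^l_t.\label{eq:casc-b}
\end{align}
\end{subequations}
Here $\eta^0\equiv1$, the matrices $A_j$ are Hurwitz, the $K_{jl}$ are constant matrices, the $M_l$ are polynomial matrices, and $w_0$ is deterministic. All data are real. The response to a control is obtained by replacing $\circ\ud Z$ with $u\ud t$. Thus $\eta$ is a finite Volterra series in $u$. The steady-state Kalman filter is the case $D=k=1$. The Wonham filter is the case $D=0$.

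\subsection{Classification}

The model has {\em finite rank} if the differential of the map $u\mapsto U(u)\psi\in V$ has rank bounded uniformly in $u$ and in its length. The first result turns a long-time property of an algorithm into this exact property of the model. It is proved in Appendix~\ref{app:rank}.

\begin{proposition}\label{prop:rank}
Let Assumption (I) hold and let the filter~\eqref{eq:alg} be stable. Suppose there are times $t_j$ such that $\int_{t_j}^{t_j+T}|\hat h_s-\pi_s(h)|^2\ud s\to0$ in probability for every $T$. Then the model has finite rank, at most $n+1$.
\end{proposition}

The second result is the main step. Its proof occupies Appendices~\ref{app:mod}--\ref{app:casc}.

\begin{proposition}\label{prop:str}
Let Assumption (I) hold and let the model have finite rank. Then there are a cascade and injective linear maps $\Psi(\eta):\C^k\to V$, entire in $\eta$ and real for real $\eta$, such that $U(u)\psi=\Psi(\eta_T)w_T$ for every control $u$.
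\end{proposition}

\begin{theorem}\label{thm}
Under Assumption (I), the following are equivalent.
\begin{enumerate}
\item[(i)] There is a stable, asymptotically exact finite-$N$ filter.
\item[(ii)] There are a cascade~\eqref{eq:casc} and an entire row vector $c(\eta)$ such that $\ell(u)=c(\eta_T)w_T$ for every control $u$.
\end{enumerate}
If they hold, the cascade can be chosen so that
\begin{equation}\label{eq:out}
\pi^\psi_t(h)=\frac{c_h(\eta_t)w_t}{c(\eta_t)w_t}
\end{equation}
with $c_h$ entire, and so that $(\eta_t,w_t/|w_t|)$ with the output~\eqref{eq:out} is a stable filter satisfying $\int_0^\infty|\hat h_t-\pi_t(h)|^2\ud t<\infty$ a.s. If they fail, every stable finite-$N$ filter satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^T\E\big[|\hat h_t-\pi_t(h)|^2\big]\ud t>0 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption (I) hold and let $h$ be bounded. If a stable, asymptotically exact finite-$N$ filter exists, then one can take $D=0$, and $h$ takes finitely many values $\mu$-a.e.
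\end{corollary}

Both are proved in Appendix~\ref{app:thm}.

\begin{remark}[Idea of the proof]
Finite rank confines the posterior to a finite-dimensional manifold. Its largest part that spans a finite-dimensional linear space gives the variable $w$. The remaining coordinates have no poles as functions of a {\em complex} control, and by~\eqref{eq:growth} they grow subexponentially in time. Liouville's theorem, applied to their Lyapunov exponents, forces their dynamics to be triangular. A Bernstein inequality and a second use of~\eqref{eq:growth} then make all coefficients polynomial.
\end{remark}

\section{A nonlinear example}\label{sec:ex}

On the cylinder $\R\times(\R/2\pi\mathbb Z)$, with coordinates $(y,\alpha)$, consider
\[
\cH=\tfrac12(\partial_y^2+\partial_y\partial_\alpha+\partial_\alpha^2)+(y-\sin\alpha)\partial_\alpha+\cos\alpha-2y^2,
\qquad\Sigma=\begin{pmatrix}1&\frac12\\ \frac12&1\end{pmatrix}.
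\]
Let $\chi>0$ be the principal eigenfunction of $\cH^*+\frac12y^2$ in $L^2(\ud y\ud\alpha)$. The signal $X_t=(y_t,\alpha_t)$ and the observation are
\begin{equation}\label{eq:ex}
\ud X_t=\Big[\Sigma\nabla\log\chi(X_t)-\binom{0}{y_t-\sin\alpha_t}\Big]\ud t+\Sigma^{1/2}\ud\tilde B_t,\qquad \ud Z_t=y_t\ud t+\ud W_t,
\end{equation}
where $\tilde B$ is a standard Wiener process independent of $W$.

\begin{proposition}\label{prop:ex}
The model~\eqref{eq:ex} has a stationary version that satisfies Assumption (I). Moreover:
\begin{enumerate}
\item[(i)] The density of $\pi_t^\psi$ is proportional to
$\chi(y,\alpha)\,e^{-y^2+\eta_ty}\,(w^0_t+w^1_t\cos\alpha+w^2_t\sin\alpha)$, where
\[
\ud\eta_t=-2\eta_t\ud t+\ud Z_t,\qquad
\frac{\ud w_t}{\ud t}=\begin{pmatrix}0&1&0\\1&-\frac12&\frac12\eta_t\\0&-\frac12\eta_t&-\frac12\end{pmatrix}w_t,
\]
with $\eta_0=0$ and $w_0=(1,\frac{\sqrt{17}-1}{4},0)^\top$. Hence a stable, asymptotically exact filter exists.
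\item[(ii)] The estimation algebra is infinite-dimensional. So is the Lie algebra generated by the vector fields of any analytic system $\dot\xi=\alpha_0(\xi)+u\,\alpha_1(\xi)$ with an analytic output equal to $\ell(u)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ex}. Kalman filters, Wonham filters and their parallel combinations have finite-dimensional Lie algebras. By (ii), none of them realizes this likelihood, whatever the analytic output map.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Prop.~\ref{prop:rank}}\label{app:rank}

\begin{lemma}\label{lem:N}
$\cN=\{p:\ip{\varphi}{U(v)p}=0\text{ for all }v\}$, and $\ip hp=0$ for $p\in\cN$.
\end{lemma}
\begin{proof}
One inclusion follows by appending $0_t$ to $v$ and using~\eqref{eq:pf}. Next suppose $\ip f{U(v)p}=0$ for all $v$. By uniqueness of Fourier transforms, $\E[p(X_0)G(Y_{[0,S]})f(X_T)]=0$ for bounded $G$ and $S\le T$. The signal is ergodic because $P_t\ge Q_t$. So for $f=\varphi$, averaging over $T\to\infty$ gives $p\in\cN$. For $f=1$, truncation gives $\E[p(X_0)\frac1S\int_0^SY_t\ud t]=0$, and $S\to0$ gives $\ip hp=0$.
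\end{proof}

For a finite signed measure $\nu$ on $L^2([0,T];\R^m)$ and a Wiener path $z$, let
\[
I_\nu(z)=\int\exp\Big(\int y\cdot\ud z-\tfrac12\|y\|^2\Big)\nu(\ud y).
\]
Define $I_\nu(u)$ in the same way with $\ud z=u\ud t$. Describe $z$ by its Gaussian coordinates in an orthonormal basis. For almost every value of the coordinates after the $j$th, $I_\nu$ is real-analytic in the first $j$.

\begin{lemma}\label{lem:transfer}
If a polynomial in finitely many $I_\nu(z)$ vanishes a.s., it vanishes at every real control $u$. The same holds for several independent paths.
\end{lemma}
\begin{proof}
By analyticity, the polynomial still vanishes a.s.\ when the first $j$ coordinates of $z$ are replaced by those of $u$. The integrand of $I_\nu$ is then a product of two factors. The first is at most $e^{\|u\|^2/2}$ and tends to $\exp(\int y\cdot u\ud t-\frac12\|y\|^2)$ as $j\to\infty$. The second is positive, has mean one and tends to $1$ in $L^1$. So the modified $I_\nu$ tends to $I_\nu(u)$ in $L^1$. Several paths can be regarded as one path of higher dimension.
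\end{proof}

\newP{Passage to the limit} Since $\E\pi_t=\mu$, the pairs $(\pi_{t_j},\xi_{t_j})$ are tight. Along a subsequence they converge in law to a pair $(\pi,\xi)$ with $\E\pi=\mu$. Fix a horizon $T$, and let $z,\beta$ be Wiener paths independent of each other and of these pairs. Let $\ell^\pi(z)=I_\nu(z)$, where $\nu$ is the law of $Y$ under the prior $\pi$. Let
\[
\tilde\ell(\xi,z,\beta)=\exp\Big(\int_0^T\hat h\cdot\ud z-\frac12\int_0^T|\hat h|^2\ud t\Big),
\]
where~\eqref{eq:alg} is started at $\xi$ and driven by $(z,\beta)$.

Given the past of $(Z,\xi)$ at time $t_j$, the future increments of $Z$ have density $\ell^{\pi_{t_j}}$. By the likelihood ratio formula, this density is the same exponential with $\pi_s(h)$ in place of $\hat h_s$. So $\tilde\ell/\ell^{\pi_{t_j}}\to1$ in probability under the true law. Equivalently,
\[
\E\min\big\{\ell^{\pi_{t_j}}(z),\ |\tilde\ell(\xi_{t_j},z,\beta)-\ell^{\pi_{t_j}}(z)|\big\}\to0 .
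\]
Realize the convergence of the pairs almost surely. The function $\tilde\ell$ is continuous in probability in $\xi$. Also $\ell^{\pi_{t_j}}\to\ell^\pi$ in $L^1$. To see this, approximate $(x,z)\mapsto\ell^{\delta_x}(z)$ in $L^1(\mu\otimes\text{Wiener})$ by bounded continuous functions and use $\E\pi_{t_j}=\E\pi=\mu$. Since $\ell^\pi>0$, for every horizon
\begin{equation}\label{eq:exact}
\ell^\pi(z)=\tilde\ell(\xi,z,\beta)\quad\text{a.s.}
\end{equation}

\newP{The rank bound} Take independent pairs $(z,\beta)$ of length $T$ and $(z_j,\beta_j)$ of length $S$, for $j\le n+2$. By~\eqref{eq:exact},
\[
\big(\ell^\pi(z*z_j)\big)_j=\tilde\ell(\xi,z,\beta)\,\big(\tilde\ell(\xi_T,z_j,\beta_j)\big)_j .
\]
A stochastic equation with smooth coefficients has a flow that is $C^1$ on the random open set of points that have not exploded~\cite{kunita}. By independence, $\xi_T$ lies in these sets a.s. Given the $(z_j,\beta_j)$, the right-hand side thus lies in a $C^1$ image of an open subset of $\R^{n+1}$. This is a null set in $\R^{n+2}$.

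The left-hand side is analytic in the coordinates of $z$ along orthonormal directions $e_1,\dots,e_{n+2}$. Hence $\det[\partial_{e_i}\ell^\pi(z*z_j)]=0$ a.s. Each entry is of the form $I_\nu$, because $\E_\pi\|Y\|<\infty$ a.s. By Lemma~\ref{lem:transfer},
\[
\det\big[\partial_{e_i}\pi(Q(u*v_j)1)\big]=0\quad\text{a.s.}
\]
for real $u,v_j$. Now replace $u$ by $0_t*u$, shifting the $e_i$ accordingly. By~\eqref{eq:pf} and $\E\pi=\mu$, $e^{-\Lambda t}\pi(Q_tf)\to\pi(\varphi)\ip f\psi$ in $L^1$, and $\pi(\varphi)>0$ a.s. Next replace $v_j$ by $v_j*0_t$ and let $t\to\infty$. This gives $\det[\partial_{e_i}\ip{\varphi}{U(v_j)U(u)\psi}]=0$. Appending zeros to $v_j$ does not change these entries, so the lengths of the $v_j$ are arbitrary. The identity extends to complex controls, and Lemma~\ref{lem:N} completes the proof. \qed

\subsection{Proof of Prop.~\ref{prop:str}: the algebraic setting}\label{app:mod}

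From here to Appendix~\ref{app:casc}, the rank is at most $q<\infty$. Let $U_j(u)$ be the term of degree $j$ in the Taylor series of $U(u)$. Let $R^j\subset V$ be the span of all $U_i(u)\psi$ with $i\le j$, and let $R=\bigcup_jR^j$.

\begin{lemma}\label{lem:R}
Each $R^j$ is finite-dimensional. There are real operators $L,H_1,\dots,H_m$ on $R$, with $LR^j\subset R^j$ and $H_lR^j\subset R^{j+1}$, such that for $p\in R$ the Taylor series of $U(u)p$ is the Dyson series of $\dot p=(L+u\cdot H)p$. If $p\ne0$, then $\ip\varphi{Gp}\neq0$ for some word $G$ in these operators.
\end{lemma}
\begin{proof}
Since $U(0_t)\psi=\psi$, all controls may be regarded as supported in $(-\infty,0]$. Consider the functions $u\mapsto f(U(u)\psi)$, $f\in V^*$. It suffices to bound the number of linearly independent forms of degree $i$ that occur as their lowest Taylor terms.

Take finitely many such forms, and a finite-dimensional space of controls on which they remain independent. The polynomial map they define has rank at most $q$, as is seen from the lowest terms of the vanishing Jacobian minors. Choose a point of maximal rank, and a linear subspace through it, of dimension at most $q+1$, on which that rank is attained. Near this point the subspace has the same image as the whole space. So the forms remain independent on the subspace, and their number is at most $\binom{i+q}{q}$.

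Concatenation gives $U_i(u)R^j\subset R^{i+j}$. In particular $U(0_t)=e^{tL}$ on $R^j$. The linear map $u\mapsto e^{-TL}U_1(u)|_{R^j}$ is unchanged when zeros are appended to $u$, so it equals $\int A(s)\cdot u_s\ud s$. Prepending $0_t$ gives $A(s+t)=e^{-tL}A(s)e^{tL}$ for a.e.\ $s$. Thus $A(s)=e^{-sL}He^{sL}$.

By the definition of $Q(u)$, the matrix elements of $U_j(u)$ have square-integrable kernels on $[0,T]^j$. These kernels are determined by testing on controls with disjoint interval supports, where they factor into first-order terms. This gives the Dyson series. The last claim follows from Lemma~\ref{lem:N}.
\end{proof}

Let $\g$ be the complex Lie algebra generated by $L$ and the $H_l$. Let $\ii$ be the ideal generated by the $H_l$. They act on $R^{\otimes k}$ by the Leibniz rule.

\begin{lemma}\label{lem:lie}
Let $e\in R^{\otimes k}$ be an eigenvector of $L$. Suppose that, for every $u$, the vector $U(u)^{\otimes k}e$ and its first derivatives in $u$ span at most $\rho$ dimensions. Then $\dim(\C e+\g e)\le\rho$.
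\end{lemma}
\begin{proof}
Let $y=e^{t_p(L+\theta_p\cdot H)}\cdots e^{t_1(L+\theta_1\cdot H)}e$. As a power series in $\theta$, its coefficients are entire in $t$. Write $L+\theta_i\cdot H=(L+\theta_{i-1}\cdot H)+(\theta_i-\theta_{i-1})\cdot H$ repeatedly. This expresses $\partial_{t_i}y$ through $y$ and the vectors obtained by inserting some $H_l$ at a switching time. For positive $t_i$, the latter are coefficientwise limits of derivatives in $u$. So any wedge product of $\rho+1$ of the vectors $y,\partial_{t_i}y$ vanishes as a series in $(\theta,t)$. Each coefficient in $t$ is a polynomial in $\theta$. Hence, for fixed $\theta$, these vectors have rank at most $\rho$ over the fraction field $\mathbb K$ of $\C[[t]]$.

Choose $p$ and $\theta$ to maximize this rank. Add one more factor and set $t_{p+1}=0$. This shows that, for each $\theta'$, $(L+\theta'\cdot H)y=\delta y$ for a first-order differential operator $\delta$ in $t$ with coefficients in $\mathbb K$. The operators with this property form a Lie algebra, which therefore contains $\g$. So $\C y+\g y$ has rank at most $\rho$ over $\mathbb K$. Now set $t=0$.
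\end{proof}

\newP{The grading} Let $\cF_j$ be the span of the products of at most $j$ elements of $\g$ applied to $\psi$. It is $L$-invariant and contains $R^j$. By Lemma~\ref{lem:lie}, $\dim\cF_1/\cF_0\le q$. By the Poincar\'e--Birkhoff--Witt (PBW) theorem, $\cF_j/\cF_{j-1}$ is a quotient of the $j$th symmetric power of $\cF_1/\cF_0$. So $\dim\cF_j=O(j^q)$, and each eigenvalue of $L$ on $\cF_j/\cF_{j-1}$ is a sum of $j$ eigenvalues on $\cF_1/\cF_0$. The latter have negative real part, by~\eqref{eq:pf}.

Give a generalized eigenvector of $L$ with eigenvalue $\lambda$ the {\em degree} $-\operatorname{Re}\lambda$. Degree zero is spanned by $\psi$, and $\varphi$ vanishes in positive degrees. The part of $R$ below any given degree is finite-dimensional. The projection onto each degree is continuous in the norm of $V$, since it is the restriction of a Riesz projection of the compact operator $U(0_1)$.

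Let $\bar\g$ consist of the operators that agree on each $\cF_j$ with an element of $\g$. Define $\bar\ii$ likewise. These Lie algebras contain the homogeneous components of their elements, because their restrictions to $\cF_j$ form finite-dimensional $\ad L$-invariant spaces. Homogeneous elements of nonzero degree lie in $\bar\ii$. Those of degree $\le0$ preserve $\C\psi$.

\begin{lemma}[Bernstein inequality]\label{lem:bern}
There is $C$ such that $\|Lp\|+\sum_l\|H_lp\|\le C(1+j)^C\|p\|$ for all $j$ and all $p\in\cF_j$.
\end{lemma}
\begin{proof}
Let $\mathcal S\subset L^2(0,\infty)$ be the solution space of a scalar linear differential equation with constant coefficients and roots $\lambda_i$ in the open left half-plane. Let $\partial$ be differentiation on $\mathcal S$. The operator $-(\partial+\partial^*)$ has quadratic form $|f(0)|^2$ and trace $2\sum|\operatorname{Re}\lambda_i|$. In a Schur basis, $\partial$ and $\partial+\partial^*$ have the same entries above the diagonal. Hence
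\begin{equation}\label{eq:muntz}
|f(0)|^2\le2\sum|\lambda_i|\,\|f\|^2,\qquad\|\partial\|\le3\sum|\lambda_i| .
\end{equation}
Take for $\lambda_i$ the eigenvalues of $L-\gamma$ on $\cF_{j+1}$, where $\gamma=1+|\Lambda|$. Then $\sum|\lambda_i|=O(j^{q+1})$. For a unit functional $f\in V^*$, consider
\[
e^{-\gamma s}f(e^{sL}p)\quad\text{on }(0,\infty),\qquad e^{-\gamma(s+t)}f(e^{tL}H_le^{sL}p)\quad\text{on }(0,\infty)^2 .
\]
Both belong to $\mathcal S$ in each variable and have $L^2$ norm at most $C\|p\|$. For the second, apply Cauchy's estimate to $U_1$ and integrate along the lines $s+t=T$. Now use~\eqref{eq:muntz}.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:str}: separation of the linear stage}

Let $E\ni\psi$ be a $k$-dimensional subspace of $R$ whose stabilizer $\pp\subset\bar\g$ contains the stabilizer of $\C\psi$. Choose homogeneous $X_1,\dots,X_r$, of degrees $d_i>0$, that form a basis of $\bar\g/\pp$. Define the formal series
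\[
n(\zeta)=e^{\zeta_1X_1}\cdots e^{\zeta_rX_r},\qquad\Psi(\zeta)=n(\zeta)|_E .
\]
For $X\in\bar\g$, decompose $n^{-1}Xn$ as a combination of the $n^{-1}\partial_in$ plus a series with coefficients in $\pp$. This gives a formal vector field $b_X$ and $M_X\in\End(E)[[\zeta]]$ with
\begin{equation}\label{eq:frame}
X\Psi=b_X\Psi+\Psi M_X .
\end{equation}
One has $b_{[X,X']}=[b_{X'},b_X]$ and $b_{X_i}(0)=\partial_i$. Also $b_X(0)=0$ exactly when $X\in\pp$. Write $a=b_L$ and $b_l=b_{H_l}$.

Give $\zeta_i$ the {\em weight} $d_i$. Then $b_{X_i}$ lowers weights by $d_i$. The field $a$ preserves weights, and its eigenvalues in weight $d$ have real part $-d$. So $a$ is polynomial, and its flow is global and contracts to $0$.

Let $\omega$ span $\bigwedge^kE\subset R^{\otimes k}$ and put $x(\zeta)=n(\zeta)\omega$. Then $Xx=b_Xx+(\tr M_X)x$, and $\tr M_L$ is the constant $\lambda_E=\tr(L|_E)$. The component $x_d$ of $x$ in degree $\deg\omega+d$ is a polynomial of weight $d$. The vectors $X_i\omega$ are independent. By induction on weight, each $\zeta_i$ is therefore a polynomial in finitely many $x_d$.

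\begin{lemma}\label{lem:E}
$E$ can be chosen invariant under complex conjugation, irreducible under $\pp$, and such that for every $d_*$ there are $d^*$ and $C_*$ with
\begin{equation}\label{eq:proper}
\max_i|\zeta_i|^{d_*/d_i}\le C_*\Big(1+\sum_{d\le d^*}|x_d(\zeta)|\Big),\qquad\zeta\in\C^r .
\end{equation}
\end{lemma}
\begin{proof}
A {\em family} is a finite product of factors $e^{f(s)X}$, where $X\in\bar\g$ and $f$ is a formal series in finitely many variables with $f(0)=0$. Call a family $\gamma$ {\em finite} if $\gamma\psi\in\cF_j[[s]]$ for some $j$. Conjugation by $\gamma$ preserves $\bar\g[[s]]$, so then $\gamma\cF_i\subset\cF_{i+j}[[s]]$. Products of finite families are therefore finite.

Let $\Psi_0$ be the series~$\Psi$ for the choice $E=\C\psi$. Exponentiating~\eqref{eq:frame} shows that $\gamma\psi$ is an invertible scalar series times $\Psi_0(\zeta_\gamma(s))$. Let $\mathfrak a_\gamma$ be the prime ideal of series that vanish on $\zeta_\gamma(s)$. If $\gamma'$ depends on new variables, then $\mathfrak a_{\gamma'\gamma}\subset\mathfrak a_\gamma$. Chains of primes have bounded length, so there is a finite $\gamma$ with $\mathfrak a_\gamma$ minimal. Let $E$ be the span of the coefficients of $\gamma\psi$.

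If a linear functional $f$ kills $E$, then $f\circ\Psi_0\in\mathfrak a_\gamma=\mathfrak a_{\gamma'\gamma}$ for every finite $\gamma'$. Hence {\em every finite family preserves $E$}. In particular $\pp$ contains the stabilizer of $\C\psi$. Also, $E$ is spanned by the coefficients of all finite $\gamma'\psi$, so it is conjugation invariant.

The coefficients of $\gamma^{-1}\partial_{s_i}\gamma$ lie in $\pp$, so $\psi$ generates $E$ under $\pp$. Let $E'\ne0$ be a $\pp$-submodule of $E$. It is graded. By PBW and Lemma~\ref{lem:R}, $\varphi$ is nonzero on some $X_1^{j_1}\cdots X_r^{j_r}E'$. The $X_i$ raise degrees, so $\psi\in E'$. Thus $E$ is irreducible.

Suppose the $x_d$ with $d\ge d_*$ have a common zero other than $0$. Their zero set is algebraic and invariant under weighted dilations. It therefore contains a nonconstant analytic arc $\zeta(s)$ through $0$. Along this arc $x$ lies in $\bigwedge^k\cF_j$ for some $j$. Contracting with $k-1$ functionals shows that $n(\zeta(s))E\subset\cF_j[[s]]$. So this family is finite and preserves $E$. Then $x(\zeta(s))=\omega$, which forces $\zeta(s)=0$, a contradiction. Hence finitely many $x_d$ with $d\ge d_*$ have no common zero except $0$. Homogeneity gives~\eqref{eq:proper}.
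\end{proof}

Fix this $E$ and take the $X_i$ real. Let $\zeta(u)$ be the endpoint of the solution of
\begin{equation}\label{eq:base}
\dot\zeta=a(\zeta)+u\cdot b(\zeta),\qquad\zeta_0=0,
\end{equation}
as a formal series in $u$. The following theorem of Eakin and Harris~\cite{eh} will be used.

\medskip\noindent{\em Let $G:(\C^p,0)\to(\C^r,0)$ be a holomorphic germ of generic rank $r$. If $f$ is a formal series and $f\circ G$ converges, then $f$ converges.}

\begin{lemma}\label{lem:F}
The series $\zeta(u)$ converges and has generic rank $r$ on some finite-dimensional space of controls. The series $x$ and $b_X$, $X\in\g$, converge on a ball $\mathbb B$. For $\zeta\in\mathbb B$ set
\[
y(u,\zeta)=e^{-\lambda_ET}U(u)^{\otimes k}x(\zeta),
\]
and let $\tau(u,\zeta)\omega$ be its component in degree $\deg\omega$. The flow $F(u,\zeta)$ of~\eqref{eq:base} extends holomorphically from a neighbourhood of $(0,0)$ to all $u$ and all $\zeta\in\mathbb B$. Near $(0,0)$, $y=\tau\,x(F)$. If $u^p$ is the $p$-fold concatenation of $u$, then for every $\varrho$
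\begin{equation}\label{eq:subexp}
\sup_{|z|\le\varrho,\ \zeta\in\mathbb B}\log^+|F(zu^p,\zeta)|=o(p).
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:frame} and Lemma~\ref{lem:R}, $y=\tau\,x(F)$ holds formally in $(u,\zeta)$, with $\tau(0_T,\zeta)=1$. At $\zeta=0$ the series $y$ and $\tau$ are entire in $u$. So $\zeta(u)$, a polynomial in components of $y/\tau$, converges. Lemma~\ref{lem:lie} with $e=\omega$ shows that its generic rank is $r$.

By the Eakin--Harris theorem, $f\circ x$ converges for every continuous functional $f$ on the Hilbert space $V^{\otimes k}$. By Baire's theorem, $x$ converges in norm and is bounded on some ball. By Lemma~\ref{lem:bern}, $Xx$ converges on this ball for $X\in\g$, and then so does $b_X$.

Each $F_i$ is a polynomial in components of $y/\tau$, so it is meromorphic, and $x_d(F)=y_d/\tau$. By~\eqref{eq:proper}, $\tau F_i^j$ is locally bounded for every $j$. Hence $F_i$ has no poles. On $|z|=2\varrho$, \eqref{eq:growth} gives $\|y(zu^p,\zeta)\|\le e^{Cp}$. By Jensen's formula, the mean of $\log^+|1/\tau|$ on this circle is at most $Cp$. By~\eqref{eq:proper}, the mean of $\log^+|F|$ is at most $C'+Cp/d_*$, where only $C'$ depends on $d_*$. Poisson's inequality gives three times this bound on $|z|\le\varrho$. The bound is locally uniform in $u$, so $F$ is holomorphic in $u\in L^2$. Since $d_*$ is arbitrary, \eqref{eq:subexp} follows.
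\end{proof}

\subsection{Proof of Prop.~\ref{prop:str}: triangularity}

\begin{lemma}\label{lem:nil}
Every element of $\bar\ii\cap\pp$ acts nilpotently on $\bar\g/\pp$.
\end{lemma}
\begin{proof}
Fix $u$ of length $T$. For small $z$, the map $F(zu,\cdot)$ has an attracting fixed point near $0$, and the orbit of $0$ converges to it. Let $\nu_1(z),\dots,\nu_r(z)$ be its multipliers, in order of decreasing modulus. For $j\le r$, put
\[
s_p(z)=\frac1p\log\Big\|\bigwedge\nolimits^j\partial_\zeta F(zu^p,0)\Big\| .
\]
These functions are subharmonic on $\C$. By~\eqref{eq:subexp} and Cauchy's estimate, they are locally uniformly bounded above and $\limsup s_p\le0$. Such an upper limit agrees almost everywhere with a subharmonic function, and a subharmonic function bounded above on $\C$ is constant~\cite{ransford}.

For small $z$, $\partial_\zeta F(zu^p,0)$ is a product of invertible matrices that converge to the derivative at the fixed point. Its $j$th exterior power grows at the rate given by the spectral radius of the limit (Poincar\'e--Perron). So $s_p(z)\to\log|\nu_1(z)\cdots\nu_j(z)|$. This limit is continuous, hence constant. The $\nu_i$ are roots of a polynomial with holomorphic coefficients and have constant moduli. So they are constant.

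For a holomorphic map $G$ close to $e^{Ta}$, let $\sigma(G)$ be the characteristic polynomial of its derivative at its fixed point near $0$. The preceding paragraph gives
\begin{equation}\label{eq:sigma}
\sigma\big(e^{t_p(a+\theta_p\cdot b)}\circ\dots\circ e^{t_1(a+\theta_1\cdot b)}\circ e^{Ta}\big)=\sigma\big(e^{(T+\sum t_i)a}\big)
\end{equation}
for small $t_i>0$ and small $\theta$. By analyticity it holds for all small complex $t$ and $\theta$.

Regard $\sigma(G)-\sigma(e^{(T+s)a})$ as a holomorphic function of $(G,s)$, with $G$ in the Banach space of bounded holomorphic maps on a small ball. Differentiate~\eqref{eq:sigma} at $t=0$. It follows that every word in the vector fields $(a\circ G,1)$ and $(b_l\circ G,0)$ annihilates this function at $(e^{Ta},0)$. For $X\in\ii$, the field $(b_X\circ G,0)$ is a Lie polynomial in them. Hence $\sigma(e^{sb_X}\circ e^{Ta})$ does not depend on $s$.

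If also $X\in\pp$, the fixed point is $0$. So the spectrum of $e^{sDb_X(0)}e^{TDa(0)}$ does not depend on $s$. Letting $T\to0$ shows that $Db_X(0)$ is nilpotent. This matrix is the action of $X$ on $\bar\g/\pp$. It depends only on the restriction of $X$ to a fixed $\cF_j$, so the result extends to $\bar\ii\cap\pp$.
\end{proof}

\begin{lemma}\label{lem:vert}
Let $\kk$ be the $(r+1)$st derived algebra of $\g$. Then $b_X=0$ for $X\in\kk$, and the matrices $M_X(0)$, $X\in\kk$, generate $\End(E)$ as a unital algebra. Moreover $\det\partial_\zeta F(u,\zeta)=e^{T\tr Da(0)}$.
\end{lemma}
\begin{proof}
Let $\mathfrak q$ be a graded subalgebra with $\bar\ii\cap\pp\subset\mathfrak q\subsetneq\bar\ii$. Its homogeneous elements act nilpotently on the finite-dimensional space $\bar\ii/\mathfrak q$. This is automatic in nonzero degree, and in degree zero it is Lemma~\ref{lem:nil}. By Jacobson's form of Engel's theorem~\cite[Ch.~II]{jacobson}, a set of nilpotent matrices closed under brackets has a common null vector. Choose a homogeneous one, $X$. Then $\mathfrak q'=\mathfrak q+\C X$ is graded and $[\mathfrak q',\mathfrak q']\subset\mathfrak q$.

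Starting from $\bar\ii\cap\pp$, one reaches $\bar\ii$ in $r$ such steps. Since $[\g,\g]\subset\ii$, it follows that $\kk\subset\pp$. The closure of $\kk$ is then an ideal of $\bar\g$ contained in $\pp$, so $b_X=0$ on $\kk$.

The algebras $\pp\cap\g$ and $\pp$ have the same image in $\End(E)$. This image is irreducible, so it is a semisimple algebra plus possibly the scalars. The image of $\kk$ contains the semisimple part. Burnside's theorem gives the second claim.

By weight, $\operatorname{div}b_{X_i}=0$ and $\operatorname{div}a$ is constant. With Lemma~\ref{lem:nil}, this gives $\operatorname{div}b_X(0)=0$ for all $X\in\bar\ii$. Since $b_{X_i}\operatorname{div}b_X=\operatorname{div}[b_{X_i},b_X]$, all derivatives of $\operatorname{div}b_X$ vanish at $0$. So $\operatorname{div}b_l=0$. The determinant formula holds near $(0,0)$, and hence everywhere.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:str}: polynomial traces}

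Let $\cA_D$ be the space of $f\in\C[[\zeta]]$ such that $f(\zeta(u))$ has no terms of degree above $D$ in $u$, for controls of any length. Let $\cA=\bigcup_D\cA_D$.

\begin{lemma}\label{lem:gauss}
$\tau(u,0)$ is the exponential of a polynomial of degree at most two in $u$. Consequently $\tr M_{H_l}\in\cA_1$.
\end{lemma}
\begin{proof}
The first step is to show that $f(y)/\tau$ has no pole at $(u,0)$, for any continuous functional $f$. By Lemma~\ref{lem:vert}, $(u,F)$ are local coordinates everywhere. Near $(0,0)$, $f(y)/\tau$ depends on $F$ alone. This is a differential identity, so it persists. Thus near every point, $f(y)/\tau$ is a meromorphic germ composed with $F$.

For $0\le s\le S$, let $u_s=0_{S-s}*u*0_s$. This path is continuous in $L^2$. So the germs at the points $(u_s,0)$ form a meromorphic continuation along the analytic curve $F(u_s,0)=e^{sa}F(u,0)$. The germ at time $s$ has a pole exactly when
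\[
f\big(U(0_s)^{\otimes k}y(zu,\zeta)\big)\quad\text{is not divisible by}\quad\tau(zu,\zeta)
\]
in the ring of germs at $(z,\zeta)=(1,0)$. This is an open condition on $s$, because ideals of germs are closed under locally uniform convergence. If it holds at $s=0$, an arc of the curve lies in the polar set. Polar sets are analytic, so the whole curve does. But for large $S$, $e^{Sa}F(zu,\zeta)\in\mathbb B$ for $|z|\le2$ and small $\zeta$. By continuation in $z$, the germ at $s=S$ is then $f\circ x$, which has no pole. This proves the first step.

Hence $\tau(u,0)=0$ implies $y(u,0)=0$, and so $\tau(u*v,0)=0$ for all $v$. Let $\mathcal Z_t$ be the zero set of $z\mapsto\tau(zu|_{[0,t]},0)$. These sets are discrete, they increase with $t$, and $\mathcal Z_0$ is empty. Suppose $z_0$ first belongs to $\mathcal Z_t$ at time $t_0$. By Hurwitz's theorem, $\mathcal Z_t$ has points tending to $z_0$ as $t\uparrow t_0$. They lie in the discrete set $\mathcal Z_{t_0}$, so they eventually equal $z_0$. This contradicts the choice of $t_0$.

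So $\tau(zu,0)$ has no zeros. By~\eqref{eq:growth} and Hadamard's theorem, its logarithm has degree at most two in $z$. The last claim follows from $\log\tau(u,0)=\int\sum_lu^l_t\tr M_{H_l}(\zeta_t)\ud t$.
\end{proof}

Let $\mathcal K$ be the unital associative algebra generated by $\kk$. By Lemma~\ref{lem:vert}, $G\Psi=\Psi M_G$ for $G\in\mathcal K$, and $G\mapsto M_G$ is multiplicative.

\begin{lemma}\label{lem:trace}
$\tr M_G\in\cA$ for every $G\in\mathcal K$.
\end{lemma}
\begin{proof}
Let $\tilde G=\sum1\otimes\dots\otimes G\otimes\dots\otimes1$, so that $\tilde Gx=(\tr M_G)x$. Fix $u$. Write $y(z)=y(zu,0)=\sum y^{(i)}z^i$ and $t(z)=\tr M_G(\zeta(zu))$. Formally, $\tilde G^jy=t^jy$. Here $y^{(i)}\in\cF_{i+i_0}^{\otimes k}$ for a fixed $i_0$, and $\|y^{(i)}\|\le e^{C\varrho^2}(2\varrho)^{-i}$ for $\varrho\ge1$. The operator $G$ is a polynomial in $L$ and the $H_l$. So Lemma~\ref{lem:bern} gives $\kappa$, independent of $u$, such that for $|z|\le\varrho$ and $j\ge1$
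\[
\|t(z)^jy(z)\|\le e^{C\varrho^2}\sum_i2^{-i}\big(C(i+j)\big)^{\kappa j}\le e^{C\varrho^2}(C'j)^{\kappa j}.
\]
By Lemma~\ref{lem:gauss}, $|\tau(zu,0)|\ge e^{-C\varrho^2}$. Hence $t$ is entire and $|t(z)|\le e^{C\varrho^2/j}(C'j)^\kappa$. The choice $j=\lceil\varrho^2\rceil$ gives $|t(z)|\le C\varrho^{2\kappa}$. So $t$ is a polynomial of degree at most $2\kappa$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:str}: construction of the cascade}\label{app:casc}

\newP{The algebra $\cA$} If $f\in\cA_D$ vanishes to order $D+1$ at $0$, then $f(\zeta(u))=0$. Since $\zeta(u)$ has generic rank $r$, $f=0$. So $\cA_D$ is finite-dimensional. Differentiating in the length of a final constant piece of the control gives $a\cA_D\subset\cA_D$ and $b_l\cA_D\subset\cA_{D-1}$. Being finite-dimensional and $a$-invariant, $\cA_D$ is spanned by weighted homogeneous polynomials.

A finite-dimensional space invariant under $a$ and the $b_l$ is also invariant under the $b_{X_i}$, by approximation of jets. Applying the $b_{X_i}$ repeatedly to a nonzero polynomial produces a nonzero constant. Therefore
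\begin{equation}\label{eq:simple}
\text{every nonzero ideal of $\cA$ invariant under $a$ and the $b_l$ equals $\cA$.}
\end{equation}

Choose real weighted homogeneous $f_1,\dots,f_{r'}\in\cA$ whose differentials at $0$ form a basis of $\{\mathrm df(0):f\in\cA\}$. They are algebraically independent, and they generate $\cA$. Indeed, let $f\in\cA$ be weighted homogeneous, with lowest Taylor term of order $p\ge1$. Apply $p-1$ of the fields $b_{X_i}$. This shows that all derivatives of order $p-1$ of that term lie in the span of the $\mathrm df_j(0)$. So the term is a polynomial in these linear forms. Subtracting the same polynomial in the $f_j$ raises the order and keeps the weight. The process terminates.

\newP{A polynomial gauge} In this step all algebras are taken over $\R$. Let $\cE$ be the $\cA$-span of the $M_G$, $G\in\mathcal K$. Its elements have traces in $\cA$ by Lemma~\ref{lem:trace}, and $\cE$ maps onto $\End(E)$ at $\zeta=0$. From~\eqref{eq:frame},
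\[
M_{[X,G]}=[M_X,M_G]-b_XM_G,\qquad X\in\g .
\]
So $\cE$ is invariant under the derivations $b_X-\ad M_X$.

Consider the ideal generated by the $k^2\times k^2$ determinants $\det[\tr(e_ie_j')]$ with $e_i,e'_j\in\cE$. It is nonzero and invariant, so it equals $\cA$ by~\eqref{eq:simple}. Where such a determinant is invertible, the $e_i$ form a basis of $\cE$, by Cramer's rule. Thus $\cE$ is a finitely generated projective $\cA$-module of rank $k^2$ with a nondegenerate trace form. Its center is $\cA$. In other words, $\cE$ is an Azumaya algebra over the polynomial ring $\cA$, and it is split at $0$.

The Brauer group of a real polynomial ring equals that of $\R$, and an Azumaya algebra of trivial class is the endomorphism algebra of a finitely generated projective module~\cite{ag}. Such modules over a polynomial ring are free, by the Quillen--Suslin theorem~\cite{lam}. Hence $\cE$ contains a full set of matrix units. They give an invertible formal matrix $\Gamma(\zeta):\R^k\to E$ with $\Gamma^{-1}\cE\Gamma=\cA^{k\times k}$. Multiply $\Gamma$ by a scalar series to make its determinant constant.

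Replace $\Psi$ by $\Psi\Gamma$. Then~\eqref{eq:frame} holds with new matrices $M_X$, which have the same traces as before and satisfy $[M_X,\cA^{k\times k}]\subset\cA^{k\times k}$. So the traceless parts of $M_L$ and $M_{H_l}$ have entries in $\cA$. By Lemma~\ref{lem:gauss}, so do these matrices themselves.

\newP{The coordinates are polynomial in $u$} The row vector $c_\varphi=\ip\varphi\Psi$ satisfies
\begin{equation}\label{eq:cphi}
ac_\varphi+c_\varphi M_L=0 .
\end{equation}
In weight $d>0$, the map $c\mapsto ac+cM_L(0)$ has eigenvalues with real part at most $-d$. By induction, all homogeneous components of $c_\varphi$ have entries in $\cA$. By~\eqref{eq:frame}, the same holds for $\ip\varphi{G\Psi}$, for every word $G$ in $L$ and the $H_l$.

Suppose a tangent vector $v$ at $0$ annihilates $\cA$. Then $\partial_v\Psi(0)=0$ by Lemma~\ref{lem:R}. So $\sum v_iX_i$ preserves $E$, and $v=0$. Therefore $r'=r$, and the graded algebra $\cA$ is all of $\C[\zeta]$.

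Choose $D$ such that $\cA_D$ contains the $\zeta_i$. Let the vector $f$ be a real basis of the elements of $\cA_D$ that vanish at $0$. Then $af=Af$ with $A$ Hurwitz, and $b_lf=K_lf+\beta_l$ with constant $K_l,\beta_l$. Let $\eta^j$ be the part of $f(\zeta(u))$ of degree $j$ in $u$. These parts satisfy~\eqref{eq:casc-a} with $K_{1l}=\beta_l$ and $K_{jl}=K_l$ for $j\ge2$. The state $\zeta$ is a linear function of $\eta$. The flow maps $F_v=F(v,\cdot)$ act linearly on $\cA_D$, so they are polynomial automorphisms of $\C^r$. Take $M_0=M_L$, $M_l=M_{H_l}$ and $\Psi(0)w_0=\psi$ in~\eqref{eq:casc-b}.

\newP{$\Psi$ is entire} Let $\Phi(u,\zeta)$ be the transition matrix of~\eqref{eq:casc-b} along the trajectory of~\eqref{eq:base} from $\zeta$. Formally,
\begin{equation}\label{eq:Psi}
\Psi(\zeta(u))=U(u)\Psi(0)\Phi(u,0)^{-1},
\end{equation}
and the right-hand side is entire in $u$. By the Eakin--Harris theorem, $c_\varphi$ converges. By~\eqref{eq:cphi}, $c_\varphi(\zeta)=c_\varphi(e^{ta}\zeta)\Phi(0_t,\zeta)$, which extends $c_\varphi$ to an entire function.

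Applying $\ip{\varphi}{U(v)\,\cdot\,}$ to the right-hand side of~\eqref{eq:Psi} gives $c_\varphi(F_v\zeta(u))\Phi(v,\zeta(u))$. By Lemma~\ref{lem:N}, that right-hand side depends on $u$ only through $\zeta(u)$. So~\eqref{eq:Psi} defines $\Psi$ on the reachable set.

Call a point {\em regular} if it equals $\zeta(u)$ for a control at which the differential is onto. Near such a point, $\Psi$ is defined and holomorphic. The regular points contain a nonempty Zariski open set, and each $F_v$ maps regular points to regular points. For any $\zeta$, the ideal of the set $\{F_v^{-1}\zeta\}_v$ is invariant and proper, hence zero by~\eqref{eq:simple}. So this set contains a regular point, and $\zeta$ is regular. Thus $\Psi$ is entire. It commutes with conjugation by~\eqref{eq:Psi}.

Finally, $U(0_t)\Psi(\zeta)=\Psi(e^{ta}\zeta)\Phi(0_t,\zeta)$ is injective for large $t$, because $\Psi(0)$ is. So $\Psi(\zeta)$ is injective. \qed

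\subsection{Proofs of Theorem~\ref{thm} and Cor.~\ref{cor}}\label{app:thm}

Statement (i) implies finite rank, by Prop.~\ref{prop:rank}. So does (ii), because each $\ell(u*v)$ is then an analytic function of $(\eta_T,w_T)$. So does the vanishing of the lower limit in the theorem, since it provides times $t_j$ with $\E\int_{t_j}^{t_j+j}|\hat h_s-\pi_s(h)|^2\ud s<1/j$. It remains to show that finite rank implies (i), (ii) and~\eqref{eq:out}.

Take the cascade of Prop.~\ref{prop:str}. For $f$ annihilating $\cN$, put $c_f=\ip f\Psi$. The choice $c=c_1$ gives (ii), and $c_h$ is defined by Lemma~\ref{lem:N}.

\newP{Exactness} Apply Prop.~\ref{prop:str} to the dyadic piecewise linear approximations of $Z$. Under Wiener measure, each $I_\nu$ converges in $L^1$ along them, by dominated convergence in $\nu$. The cascade converges in probability, by the Wong--Zakai theorem. Bayes' formula gives $\pi_t^\psi(f)=c_f(\eta_t)w_t/c(\eta_t)w_t$ a.s., with a positive denominator.

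\newP{A smooth output} The bounded functions $Q(v)1$, $v$ real, separate the points of $V$, and $\Psi(\eta)$ is injective. So, for $\eta_t$ in a compact set, finitely many such functions $f$ give
\[
|w_t|\le C\max_f|c_f(\eta_t)w_t|\le C'c(\eta_t)w_t .
\]
Hence $(\eta_t,w_t/|w_t|)$ stays in a closed set on which the denominator of~\eqref{eq:out} is positive. The ratio extends from this set to a smooth function. The state obeys~\eqref{eq:casc}, with the equation for $w$ projected onto spheres. This equation is smooth for $w\ne0$ and does not explode.

\newP{Stability} Let $S_t=1+\int_0^te^{-\epsilon(t-s)}|Y_s|\ud s$, where $D\epsilon$ is smaller than the decay rates of the $A_j$. Then $S_s\le e^{\epsilon(t-s)}S_t$ for $s\le t$. In It\^o form, $\eta^j$ is driven by $\eta^{j-1}Y\ud t$, $\eta^{j-1}\ud W$ and $\eta^{j-2}\ud t$. Variation of constants and induction give $\E[|\eta^j_t|^2\mid X]^{1/2}\le CS_t^j$. Since $\E S_t$ is bounded, $\eta_t$ is tight.

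\newP{Convergence} The argument is in the spirit of~\cite{coc}. The density between the laws of $Z$ under the priors $\psi\mu$ and $\mu$ is the martingale $\E[\psi(X_0)\mid Z_{[0,t]}]$. It has a positive limit because $\psi>0$. It is also the stochastic exponential of the integral of $\pi^\psi_t(h)-\pi_t(h)$ against the innovation. Hence $\int_0^\infty|\pi_t^\psi(h)-\pi_t(h)|^2\ud t<\infty$ a.s. \qed

\begin{proof}[Proof of Cor.~\ref{cor}]
Let $u$ be real. Since $h$ is bounded, $\tau(zu,0)$ has exponential type. By Lemma~\ref{lem:gauss} it equals $e^{cz}$ with $c$ real. By~\eqref{eq:growth}, $y/\tau$ is then bounded for imaginary $z$. So the polynomial $\zeta(zu)$ is bounded on a line, and therefore vanishes. Thus $r=0$, one can take $D=0$, and $R=E$ is finite-dimensional.

For the constant control of length $\epsilon$ equal to the $l$th unit vector, $U_1/\epsilon$ tends strongly to multiplication by $h_l$. So $h_l$ preserves $\cN$ and induces $H_l$. If $P$ is the characteristic polynomial of $H_l$, then $P(h_l)^2\psi\in\cN$. Hence $\ip1{P(h_l)^2\psi}=0$, and $P(h_l)=0$ a.e.
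\end{proof}

\subsection{Proofs of Remark~\ref{rem:ass} and Prop.~\ref{prop:ex}}\label{app:ex}

\newP{The criterion for diffusions} Ellipticity makes $Q_t$ positivity improving. Let $K=\{|h|\le c\}$. Paths that spend less than half of $[0,t]$ in $K$ contribute at most $e^{-c^2t/4}$ to the norm of $Q_t$. The remaining part is dominated by $\frac2t\int_0^tP_s1_KP_{t-s}\ud s$. By interior parabolic estimates, $1_KP_s$ is compact and norm continuous for $s>0$, so this integral is compact. By~\cite{df}, $Q_t$ is a norm limit of compact operators as $c\to\infty$.

\newP{The signal} The operator $-(\cH+\frac12y^2)$ is defined by a closed sectorial form on $\{f\in H^1:yf\in L^2\}$. Indeed, the first-order term is bounded in the form norm and contributes only a bounded potential to the real part. The form domain embeds compactly in $L^2$, and the semigroup is positive and irreducible~\cite{ouhabaz}. So $\cH+\frac12y^2$ has a principal eigenvalue $\kappa$, with a smooth positive eigenfunction $\chi'\in L^2$ and a smooth positive adjoint eigenfunction $\chi\in L^2$.

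The transform $\chi^{-1}(\cH^*+\frac12y^2-\kappa)\chi$ generates a conservative diffusion with invariant density proportional to $\chi\chi'$. Expanding it gives the generator of~\eqref{eq:ex}. Assumption~(I) follows from the criterion above.

\newP{Part (i)} Write the unnormalized posterior density as $\chi p$. Along a control, the Zakai equation becomes $\dot p=(\cH-\kappa+uy)p$. For $w=w(\alpha)$, direct differentiation gives
\[
\cH\big(e^{-y^2+\eta y}w\big)=e^{-y^2+\eta y}\Big[\big(\tfrac12\eta^2-1-2\eta y\big)w+\tfrac12\eta w'+\tfrac12w''-\sin\alpha\,w'+\cos\alpha\,w\Big].
\]
For $w=w^0+w^1\cos\alpha+w^2\sin\alpha$, the last two terms add up to $w^1+w^0\cos\alpha$. So this family is invariant. Its parameters obey the stated equations, up to the scalar rate $\frac12\eta^2-1-\kappa$, which cancels on normalization.

The stated initial value is a positive eigenfunction of $\cH$, hence the principal one. The semigroups $Q_t^\top$ and $e^{t(\cH-\kappa)}$ are conjugate. Comparing their large-time limits on compactly supported functions identifies $\chi p$ at time zero with a multiple of the density of $\psi\mu$. The passage from controls to $Z$ is as in Appendix~\ref{app:thm}. Condition (ii) of Theorem~\ref{thm} holds, so a stable, asymptotically exact filter exists.

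\newP{Part (ii)} Let $R'=\C[y]e^{-y^2}\otimes\operatorname{span}\{1,\cos\alpha,\sin\alpha\}$ and $\delta=\partial_y+2y$, so that $[\delta,y]=1$. With matrix units $e_{ij}$, $0\le i,j\le2$, on the second factor, put
\[
J=e_{12}-e_{21},\qquad J_1=e_{01}+e_{10},\qquad J_2=e_{02}+e_{20}.
\]
Then $[J_1,J]=J_2$ and $[J,J_2]=J_1$. On $R'$,
\[
\cH=\tfrac12\delta^2-2y\delta+\tfrac12\delta J+J_1-\tfrac12(e_{11}+e_{22})-1 .
\]
Let $\g'$ be the Lie algebra generated by $\cH$ and $y$ on $R'$. One computes
\[
[\cH,y]=\delta+\tfrac12J-2y,\qquad[\cH,\delta+\tfrac12J]=2\delta+\tfrac12J_2 .
\]
So $\frac12J_2-J\in\g'$. For a constant matrix $G$, $[[\cH,G],y]=\frac12[J,G]$. Hence $J_1,J_2,J$ and $\delta$ all lie in $\g'$, and $R'$ is irreducible. The leading term of $(\ad\cH)^jJ_1$ as a polynomial in $\delta$ is $2^{-j}\delta^j(\ad J)^jJ_1\neq0$. So $\g'$ is infinite-dimensional, and so is the estimation algebra.

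By irreducibility, the nonzero module map from $R'$ to $V$ identifies $R'$ with $R$. Under it, $H=y$, and $L$ differs from $\cH$ by a constant. So $\g$ is infinite-dimensional.

Now take an analytic realization of $\ell$. The iterated Lie derivatives of its output at the initial point are the numbers $\ip1{G\psi}$, for words $G$ in $L$ and $H$. Suppose a Lie polynomial in its vector fields vanishes. Then the corresponding element $X\in\g$, with the order of letters reversed, satisfies $\ip1{GXG'\psi}=0$ for all words $G,G'$. By the definition of $V$, $X=0$. So the Lie algebra of the realization has dimension at least $\dim\g=\infty$. \qed

\end{document}
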